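# Time Aggregation in Measure Relaxations of State Constrained Optimal Control: Sharp Bounds on the Number of Measures

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many occupation measures are needed to write an $N$-step optimal control problem for a projected system on a static convex set as a linear program. The standard program has one measure per step, and it has been proposed that a single aggregated measure is enough. We consider all linear programs whose constraints do not depend on the cost and which represent each trajectory by nonnegative measures carried by its own state–control pairs. Our lower bounds concern control-affine systems, in dimension at least two, that can move in every direction near an interior initial state. For these systems, a program that is exact for all polynomial costs convex in the control has at least $N-2$ measures. We then determine the price of using fewer measures when the endpoint is free and the cost takes values in $[0,1]$. An explicit program with $m$ measures has relaxation gap $O(1/m)$, uniformly in the time step. For $m\le N/1000$, this order is optimal among programs that represent trajectories causally.**

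***Index Terms*—Optimal control; Nonsmooth systems; Occupation measure; Relaxation gap; Time aggregation; Lower bounds.**

## I. Introduction

Occupation measures turn a nonlinear optimal control problem into a linear program [2], which can then be approximated by the moment-sum-of-squares (SOS) hierarchy [3]. Every unknown measure brings its own moment and localizing matrices, so the number of measures directly affects the computational cost. In this article, we ask how small this number can be for discrete-time problems with a fixed horizon.

The question comes from the work of Chhatoi, Tanwani and Henrion [1] on differential inclusions with a normal cone. After discretizing in time, they obtain an exact linear program with one measure for each of the $N$ steps. For a static constraint set, they propose to keep only the sum of these measures and a terminal measure, linked by a single Liouville equation. This would make the size of the program independent of the time step. The same equation is used in [4], [5] for reachability and controller synthesis, where the number of steps is free. With a fixed horizon, however, the aggregated program has a relaxation gap, as we show in Section VI. One may then hope to restore exactness with further constraints and a few more measures. We show that, within a broad class of formulations, almost all $N$ measures are needed.

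Existing quantitative results on measure relaxations, such as [6], estimate the error of truncating a given linear program to moments of bounded degree. They do not compare different linear programs. Bounds that hold for all linear programs are available in combinatorial optimization, starting with the factorization theorem in [7]; see [8] for approximate formulations. The closest results that we know concern shortest paths with a bounded number of arcs. In [9], the authors show that dynamic programming is optimal, up to a constant factor, among path-comparison algorithms that treat all such bounds simultaneously. In [10], the authors prove its optimality among all algorithms, up to subpolynomial factors and under complexity hypotheses. These results concern running times on finite graphs. Our bound for exact formulations is unconditional, holds for a fixed control system, and is sharp up to an additive constant.

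Several of our tools are borrowed. The graph in Section III is a directed version of the one in [10]. We use Farkas' lemma as in [7] and test it against a signed distribution, in the spirit of [8]. Ramsey arguments were applied to the size of semidefinite formulations in [11]. The upper bound uses a classical positive kernel [12], in a way related to the kernel method for SOS hierarchies [13].

### A. Problem Setting

Let $S\subset\mathbb R^n$ and $U\subset\mathbb R^{n_u}$ be compact and convex, let $f$ be continuous, and fix $x_0\in S$ and $T>0$. Time stepping for $\dot x\in f(x,u)-\mathcal N_S(x)$ with step $\tau=T/N$ gives
$$x_{k+1}=G(x_k,u_k):=P_S\big(x_k+\tau f(x_k,u_k)\big),\qquad u_k\in U. \tag{1}$$
Let $\Gamma$ be the set of trajectories $\gamma=(x_0,u_0,\dots,u_{N-1},x_N)$ of (1). The optimal control problem is
$$J^*(\mathcal L)=\min_{\gamma\in\Gamma}C_{\mathcal L}(\gamma),\qquad C_{\mathcal L}(\gamma):=\tau\sum_{k=0}^{N-1}\mathcal L(x_k,u_k). \tag{2}$$
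The endpoint is free unless stated otherwise. When a target $x_T$ is prescribed, $\Gamma$ contains only the trajectories with $x_N=x_T$.

We call a cost $\mathcal L$ *admissible* if it is a polynomial and $\mathcal L(x,\cdot)$ is convex on $U$ for every $x\in S$. The following assumption is used only for the lower bounds.

**Assumption 1.** We have $n\ge2$, the drift $f$ is affine in $u$, and there is $r>0$ such that $B(x_0,r)\subset S$ and $B(0,r)\subset f(x,U)$ for all $x\in B(x_0,r)$.

### B. Contribution

For the formulations of Definition 1, which may have arbitrary linear equality constraints, we obtain the following results:

- Under Assumption 1, exactness requires at least $N-2$ measures, and $N$ suffice. With fewer than $N-2$ measures and a suitable nearby target, the ratio of the relaxed value to the true value is arbitrarily small for some nonnegative costs (Theorem 1).
- For every system (1) with free endpoint, we construct a program with at most $m$ measures and gap at most $18\,T\operatorname{osc}(\mathcal L)/(m+2)$ (Theorem 2).
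- Under Assumption 1, every causal formulation with $m\le N/1000$ measures has gap at least $c/m$ for some admissible cost with values in $[0,1]$ (Theorem 3).

The costs in the lower bounds depend on $N$ and on the formulation, and we do not bound their degree.

### C. Outline

Section II defines the class of formulations. Section III treats exactness, and Section IV treats the gap with $m$ measures. Section V draws the consequences for semidefinite relaxations, and Section VI gives examples. Three technical lemmas are proved in the appendices.

### D. Notation

We write $B(x,r)$ for the closed Euclidean ball and $P_S$ for the projection onto $S$. The space of finite signed Borel measures on $X$ is $\mathcal M(X)$, the push-forward by $G$ is $G_\#$, and $\pi_x(x,u)=x$. The oscillation $\operatorname{osc}(\mathcal L)$ is the difference between the maximum and the minimum of $\mathcal L$ on $S\times U$. We set $[s]=\{1,\dots,s\}$.

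## II. Measure Formulations

In this section, we recall the two programs of [1] and then introduce a class that contains both.

### A. Stepwise and aggregated programs

The stepwise program [1, (38)] minimizes $\tau\sum_{k<N}\int\mathcal L\,\mathrm d\mu_k$ over nonnegative measures satisfying
$$\pi_{x\#}\mu_0=\delta_{x_0},\qquad \pi_{x\#}\mu_k=G_\#\mu_{k-1}\ \ (0<k<N),\qquad \mu_N=G_\#\mu_{N-1}. \tag{3}$$
Integrating the dynamic programming inequalities shows that its value is $J^*(\mathcal L)$.

The aggregated program [1, (45)] minimizes $\tau\int\mathcal L\,\mathrm d\nu$ over nonnegative measures satisfying
$$\pi_{x\#}\nu-G_\#\nu=\delta_{x_0}-\mu_N,\qquad \nu(S\times U)=N. \tag{4}$$
Here we use the normalization that follows from the definition $\nu=\sum_{k<N}\mu_k$ in [1, (42)].

### B. General formulations

**Definition 1** (Formulation with $m$ measures)**.** A *formulation* $\mathfrak F$ of (2) with $m\ge1$ measures consists of a real vector space $Z$, an affine subspace $A\subset Z$, and linear maps $\nu_1,\dots,\nu_m:Z\to\mathcal M(S\times U)$ and $\mu_N:Z\to\mathcal M(S)$. Its feasible set is
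$$Q=\{z\in A:\ \nu_1(z),\dots,\nu_m(z)\ge0,\ \mu_N(z)\ge0\}.$$
We require the following properties.

- **(F1)** Every $\gamma\in\Gamma$ is represented by a point $z_\gamma\in Q$. Each $\nu_j(z_\gamma)$ is concentrated on the pairs $(x_k,u_k)$ of $\gamma$, and $\mu_N(z_\gamma)=\delta_{x_N}$.
- **(F2)** Every admissible $\mathcal L$ is represented by an affine function $c_{\mathcal L}:A\to\mathbb R$ with $c_{\mathcal L}(z_\gamma)=C_{\mathcal L}(\gamma)$ for all $\gamma\in\Gamma$.

The value $J_{\mathfrak F}(\mathcal L):=\inf_Qc_{\mathcal L}$ is at most $J^*(\mathcal L)$. The formulation is *exact* if equality holds for every admissible $\mathcal L$.

Thus any number of linear equations and of unknowns without sign constraints is allowed. The constraints may depend on the system, on $x_0$ and on $N$, but not on the cost. The support condition in (F1) makes the count meaningful: without it, a Borel isomorphism could pack $N$ measures into one.

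**Definition 2** (Causal formulation)**.** A formulation is *causal* if there are nonnegative functions $w_j$ of finite histories such that
$$\nu_j(z_\gamma)=\sum_{k=0}^{N-1}w_j(x_0,u_0,\dots,x_k,u_k)\,\delta_{(x_k,u_k)}\qquad\text{for all }\gamma\in\Gamma. \tag{5}$$

Programs (3) and (4) are causal, with $m=N$ and $m=1$ respectively. Representations by time blocks, discount factors, or a finite memory of the past also have the form (5).

The next lemma, proved in Appendix A, allows us to work with continuous costs.

**Lemma 1.** *Let $\tilde{\mathcal L}:S\times\mathbb R^{n_u}\to\mathbb R$ be continuous and convex in $u$. For every $\eta>0$ there is an admissible $\mathcal L$ with $\tilde{\mathcal L}\le\mathcal L\le\tilde{\mathcal L}+\eta$ on $S\times U$.*

## III. Exact Formulations

In this section, we show that at most two of the $N$ measures in (3) can be saved. We first realize weighted graphs inside system (1) in Lemma 2, and then prove the bound in Theorem 1. Causality is not assumed.

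### A. Realizing a graph

Let Assumption 1 hold, and let $x_T$ satisfy
$$0<|x_T-x_0|<r\min\{\tau,1\}. \tag{6}$$
Fix a circle $\mathcal C$ having the segment $[x_0,x_T]$ as a diameter. It lies in the interior of $S$. For all $y,y'\in\mathcal C$, we can choose $u(y,y')\in U$ with $y+\tau f(y,u(y,y'))=y'$.

**Lemma 2.** *Let $V\subset\mathcal C$ be a finite set containing $x_0$ and $x_T$, and let $c:V\times V\to\mathbb R$. Let $c^*$ be the minimum of $\sum_{k<N}c(v_k,v_{k+1})$ over sequences in $V$ with $v_0=x_0$, and with $v_N=x_T$ if the target is prescribed. For every $\delta>0$ there is an admissible cost with $\mathcal L\ge\min c$ on $S\times U$ such that*
$$0\le\mathcal L(y,u(y,y'))-c(y,y')\le\delta\quad(y,y'\in V),\qquad J^*(\mathcal L)\ge\tau(c^*-\delta).$$

The proof is in Appendix B.

### B. Lower bound on the number of measures

**Theorem 1.** *Let Assumption 1 hold, and let $\mathfrak F$ be a formulation with $m\le N-3$ measures.*

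*(a) If the endpoint is free, then $\mathfrak F$ is not exact.*

*(b) If a target satisfying (6) is prescribed, then for every $\varepsilon>0$ there is an admissible cost, nonnegative on $S\times U$, with $J^*(\mathcal L)>0$ and $J_{\mathfrak F}(\mathcal L)\le\varepsilon J^*(\mathcal L)$.*

*Proof.* In case (a), choose any $x_T$ satisfying (6). Fix $0<\delta\le1/N$. Both statements follow, on taking $\delta$ small, once we construct an admissible cost, nonnegative in case (b), with
$$J^*(\mathcal L)\ge\tau(1-\delta),\qquad J_{\mathfrak F}(\mathcal L)\le10N^2\delta\tau. \tag{7}$$
The construction has five steps.

1) *A family of trajectories*: Put $s=N-2$ and let $R$ be a large integer. Let $V$ consist of distinct points of $\mathcal C$, named
$$a_0=x_0,a_1,\dots,a_{s-1},\qquad y_1,\dots,y_R,\qquad y'_1,\dots,y'_R,\qquad b_3,\dots,b_N=x_T.$$
Consider the directed graph with the arcs $a_t\to a_{t+1}$ and $b_t\to b_{t+1}$, together with
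$$a_{k-1}\to y_i,\qquad y_i\to y'_l,\qquad y'_l\to b_{k+2}\qquad(k\in[s],\ i,l\in[R]). \tag{8}$$
A path from $x_0$ to $x_T$ that leaves the first chain at $a_{k-1}$ and enters the second at $b_{k'+2}$ has $N+k-k'$ arcs. The paths with $N$ arcs are therefore
$$\gamma(k,i,l)=(a_0,\dots,a_{k-1},y_i,y'_l,b_{k+2},\dots,b_N).$$
We identify an arc $y\to y'$ with the pair $(y,u(y,y'))$, so that these paths form a finite set $\Gamma_0\subset\Gamma$. We call $y_i\to y'_l$ a *middle arc*. The path $\gamma(k,i,l)$ uses it at time $k$.

2) *Extraction of a homogeneous subfamily*: For $j\in[m]$ and an arc $e$, define
$$h_{j,e}(z)=\frac{\nu_j(z)(\{e\})}{\max_{\gamma\in\Gamma_0}\nu_j(z_\gamma)(\{e\})},$$
with $h_{j,e}=0$ if the denominator vanishes. For $\gamma\in\Gamma_0$ we have $0\le h_{j,e}(z_\gamma)\le1$. By (F1), this number is zero unless $\gamma$ uses $e$.

To each pair $(i,l)$ we assign an array indexed by $(j,t,k)$. Its entry is $h_{j,e}(z_{\gamma(k,i,l)})$, rounded down to a multiple of $\delta$, where $e$ is the arc used by $\gamma(k,i,l)$ at time $t$. The number $q$ of possible arrays does not depend on $R$.

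Take $R>q\binom{q+1}{2}$. For each $l$, two indices $i\le q+1$ give the same array. Two values of $l$ then share both this pair of indices and this array. Hence there are $i_+\ne i_-$ and $l_+\ne l_-$ such that the four pairs in $\{i_+,i_-\}\times\{l_+,l_-\}$ have a common array $(\beta_{j,t,k})$.

3) *Choice of the cost*: Since $s>m$, the $s$ vectors $(\beta_{j,k,k})_{j\in[m]}$ are linearly dependent. There are thus a probability vector $\rho$ on $[s]$ and signs $\sigma_k\in\{-1,1\}$ with
$$\sum_{k\in[s]}\rho_k\sigma_k\beta_{j,k,k}=0\qquad(j\in[m]). \tag{9}$$
Choose signs $\sigma'_i,\sigma''_l$ for all $i,l\in[R]$, with $\sigma'_{i_\pm}=\pm1$ and $\sigma''_{l_\pm}=\pm1$. Give the three arcs in (8) the costs
$$\tfrac12(1+\sigma_k\sigma'_i),\qquad\tfrac12(1+\sigma'_i\sigma''_l),\qquad\tfrac12(1+\sigma''_l\sigma_k).$$
Give the chain arcs cost $0$, and all other pairs in $V\times V$ cost $1$.

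The path $\gamma(k,i,l)$ costs $3$ if its three signs agree, and $1$ otherwise. Every other $N$-step sequence in $V$ from $x_0$ to $x_T$ uses a pair that is not an arc, so it costs at least $1$. Hence $c^*\ge1$ in case (b).

In case (a), add $\psi(y')-\psi(y)+1/N$ to the cost of every pair $(y,y')$, where $\psi$ is the indicator of $V\setminus\{x_T\}$. This adds $1$ to the cost of sequences that do not end at $x_T$ and leaves the others unchanged. Again $c^*\ge1$.

Let $\mathcal L$ be given by Lemma 2. The first inequality in (7) holds, and $C_{\mathcal L}\le4\tau$ on $\Gamma_0$.

4) *A signed distribution*: For $k\in[s]$, $i\in\{i_+,i_-\}$ and $l\in\{l_+,l_-\}$, give $\gamma=\gamma(k,i,l)$ the weight
$$\lambda_\gamma=\frac{\rho_k}{4}\big(1-\sigma_k\sigma'_i-\sigma'_i\sigma''_l-\sigma''_l\sigma_k\big).$$
All other paths get weight zero. For each $k$, the path with three equal signs has weight $-\rho_k/2$, and the other three have weight $\rho_k/2$. The weighted sum of the graph costs is therefore zero, and
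$$\sum_\gamma\lambda_\gamma=1,\qquad\sum_\gamma|\lambda_\gamma|=2,\qquad\sum_\gamma\lambda_\gamma C_{\mathcal L}(\gamma)\le2N\delta\tau. \tag{10}$$

We claim that, for all $j$ and $e$,
$$\sum_\gamma\lambda_\gamma h_{j,e}(z_\gamma)\ge-\delta\sum_{\gamma\ni e}|\lambda_\gamma|. \tag{11}$$
It suffices to show that the left side is nonnegative after each $h_{j,e}(z_\gamma)$ is replaced by its rounded value.

Suppose that $e$ is not a middle arc, and fix $k$. Among the four paths with index $k$, the arc $e$ is used by none, by two, or by all four, and always at the same time. These paths have the same rounded value, and their weights have a nonnegative sum.

If $e$ is one of the four selected middle arcs $y_i\to y'_l$, then (9) shows that the rounded sum equals
$$\tfrac14(1-\sigma'_i\sigma''_l)\sum_k\rho_k\beta_{j,k,k}\ge0.$$
The other middle arcs carry no weight. This proves (11).

5) *Bound on the relaxed value*: Put $\alpha=J_{\mathfrak F}(\mathcal L)$. We may assume that $\alpha>0$. Let $A_0\subset A$ be the affine hull of the finitely many points $z_\gamma$, $\gamma\in\Gamma_0$. On $A_0$, the measures $\nu_j$ are concentrated on the arcs and $\mu_N=\delta_{x_T}$. Thus $Q\cap A_0$ is the nonempty polyhedron defined in $A_0$ by the inequalities $h_{j,e}\ge0$.

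Since $c_{\mathcal L}\ge\alpha$ on this polyhedron, Farkas' lemma gives nonnegative numbers $\zeta_0,\zeta_{j,e}$ with
$$c_{\mathcal L}-\alpha=\zeta_0+\sum_{j,e}\zeta_{j,e}h_{j,e}\quad\text{on }A_0, \tag{12}$$
where terms with $h_{j,e}=0$ are omitted. Evaluating (12) at a point $z_\gamma$ with $\gamma\in\Gamma_0$ and $h_{j,e}(z_\gamma)=1$ gives $\zeta_{j,e}\le4\tau$.

Now evaluate (12) at each $z_\gamma$ and sum with the weights $\lambda_\gamma$. Each path has $N$ arcs, so (10) and (11) give
$$2N\delta\tau-\alpha\ge-4\tau\delta\cdot2mN.$$
Hence $\alpha\le(2+8m)N\delta\tau\le10N^2\delta\tau$, which completes (7). □

## IV. Relaxation Gap with $m$ Measures

In this section, the endpoint is free. We construct in Theorem 2 a formulation whose gap is $O(1/m)$ for every $N$. Theorem 3 then shows that causal formulations cannot achieve a better order.

### A. Aggregation with positive weights

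Let $d\ge0$ be an integer. Put $m=2d+1$, $\omega=\pi/(2N)$ and $\varphi_j=2\pi j/m$ for $j\in[m]$. The Fejér–Korovkin kernel [12] is
$$K(\theta)=\frac2{d+2}\Big|\sum_{l=0}^d\sin\frac{(l+1)\pi}{d+2}\,e^{\mathrm il\theta}\Big|^2=\sum_{|a|\le d}\kappa_ae^{\mathrm ia\theta}.$$
It is even and nonnegative. Its Fourier coefficients satisfy $\kappa_0=1$, $\kappa_1=\cos\frac\pi{d+2}$, and $\kappa_a>0$ for $|a|\le d$.

For measures $\nu_1,\dots,\nu_m$ on $S\times U$, write $\hat\nu_a=\kappa_a^{-1}\sum_je^{\mathrm ia\varphi_j}\nu_j$. We consider the program
$$\begin{aligned}J_d(\mathcal L)=\inf_{\nu_j\ge0,\ \mu_N\ge0}\ &\tau\int\mathcal L\,\mathrm d\hat\nu_0\\ \text{s.t. }\ &\pi_{x\#}\hat\nu_a-e^{\mathrm ia\omega}G_\#\hat\nu_a=\delta_{x_0}-e^{\mathrm ia\omega N}\mu_N,\quad|a|\le d,\\ &\hat\nu_0(S\times U)=N.\end{aligned} \tag{13}$$
For $d=0$ this is (4).

**Theorem 2.** *Program (13) is a causal formulation with $2d+1$ measures. For every $N\ge1$ and every continuous cost,*
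$$0\le J^*(\mathcal L)-J_d(\mathcal L)\le\frac{9\,T\operatorname{osc}(\mathcal L)}{d+2}.$$

*Proof.* We verify feasibility of trajectories, construct a dual certificate, and estimate its error.

1) *Representation of trajectories*: In (5), take the weight $w_j=K(\omega k-\varphi_j)/m$ at time $k$. Averaging over the points $\varphi_j$ annihilates all nonzero frequencies of modulus at most $2d$. Therefore
$$\hat\nu_a=\sum_{k<N}e^{\mathrm ia\omega k}\delta_{(x_k,u_k)}\qquad(|a|\le d).$$
The constraints of (13) follow by telescoping, and the objective equals $C_{\mathcal L}(\gamma)$.

2) *A dual certificate*: By the mass constraint, we may shift and scale the cost so that $0\le\mathcal L\le1$. For an integer $h\ge1$, let $W_h(x)$ be the least value of $\sum_{k<h}\mathcal L(x_k,u_k)$ over trajectories starting at $x$. Put $W_h=0$ for $h\le0$, and interpolate linearly in $h$. Then $W_h(x)$ is continuous, is $1$-Lipschitz in $h$, and satisfies
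$$0\le W_h(x)\le\mathcal L(x,u)+W_{h-1}(G(x,u))\qquad(h\in\mathbb R).$$

Define $F(\theta,x)=W_{N-\theta/\omega}(x)$ for $-\pi/2\le\theta<3\pi/2$, and extend it $2\pi$-periodically. Since $F\ge0$ everywhere and $F=0$ for $\pi/2\le\theta<3\pi/2$, we have
$$D(\theta,x,u):=\mathcal L(x,u)+F(\theta+\omega,G(x,u))-F(\theta,x)\ge0$$
for all $\theta$.

Let $*$ denote convolution in $\theta$ with respect to $\mathrm d\theta/2\pi$, and set $v=K*K*F$. Write $v_a$ and $D_a$ for the Fourier coefficients of $v$ and $D$. For $|a|\le d$,
$$\kappa_a^2D_a=\mathbf 1_{\{a=0\}}\mathcal L+e^{\mathrm ia\omega}v_a\circ G-v_a.$$
Every feasible point of (13) therefore satisfies
$$\begin{aligned}0&\le\sum_j\int(K*D)(\varphi_j,\cdot)\,\mathrm d\nu_j=\sum_{|a|\le d}\int\kappa_a^2D_a\,\mathrm d\hat\nu_a\\&=\int\mathcal L\,\mathrm d\hat\nu_0-v(0,x_0)+\int v(\pi/2,x)\,\mathrm d\mu_N(x).\end{aligned} \tag{14}$$
The constraint with $a=0$ also shows that $\mu_N$ is a probability measure.

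3) *Error estimate*: For $\theta_0\in\{0,\pi/2\}$ and $-\pi\le\theta<\pi$, we have
$$|F(\theta_0+\theta,x)-F(\theta_0,x)|\le|\theta|/\omega.$$
This follows from the Lipschitz bound, except when $\theta_0=0$ and $\theta<-\pi/2$. In that case the left side is $W_N(x)\le N\le|\theta|/\omega$.

Using $|\theta|\le\pi|\sin(\theta/2)|$ and the Cauchy–Schwarz inequality, we get
$$\int_{-\pi}^\pi|\theta|\,(K*K)(\theta)\frac{\mathrm d\theta}{2\pi}\le\pi\sqrt{\frac{1-\kappa_1^2}2}\le\frac{\pi^2}{\sqrt2\,(d+2)}.$$
Since $\tau F(0,x_0)=J^*(\mathcal L)$ and $F(\pi/2,\cdot)=0$, inequality (14) bounds the gap by
$$\frac{2\tau}\omega\cdot\frac{\pi^2}{\sqrt2\,(d+2)}=\frac{2\sqrt2\,\pi T}{d+2}<\frac{9T}{d+2}.\qquad\square$$

### B. Lower bound for causal formulations

**Theorem 3.** *Under Assumption 1, there is $c>0$, depending only on $S,U,f,x_0,r$ and $T$, with the following property. For every causal formulation $\mathfrak F$ with $m\le N/1000$ measures, there is an admissible cost with $0\le\mathcal L\le1$ on $S\times U$ and*
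$$J^*(\mathcal L)-J_{\mathfrak F}(\mathcal L)\ge c/m.$$

*Proof.* We construct a feasible point in which mass reaches a state at certain times and leaves it at other times. We then choose a cost for which no trajectory can imitate this.

1) *Reference trajectories*: Put $\varrho=r/(2\sqrt n\max\{1,T\})$ and use the coordinates
$$\xi=\frac{x-x_0}{\tau\varrho},\qquad v=\frac{f(x,u)}\varrho.$$
The cube $|\xi|_\infty\le2N$ lies in $B(x_0,r)$. Hence (1) reads $\xi_{k+1}=\xi_k+v_k$ whenever the right side lies in this cube. At each point of the cube, every $v\in[-1,1]^n$ is available, and we fix one control producing it. Write $p,q$ for the first two coordinates of $\xi$. The reference trajectories move only in these coordinates.

Set $\ell=\lfloor N/8\rfloor$ and $\Delta=\lfloor\ell/(m+3)\rfloor$. For each label $a\in\{\Delta,2\Delta,\dots,(m+3)\Delta\}$, let $\gamma_a$ move as follows:

- It takes $a$ steps $(0,1)$, followed by $2\ell$ steps $(1,0)$.
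- It takes $a$ steps $(1,-1)$ and $\ell-a$ steps $(1,0)$, reaching $\xi^*=(3\ell,0)$ at time $t_a=3\ell+a$.
- It takes $a$ steps $(1,1)$, and then steps $(1,0)$ until time $N$.

Let $\bar\gamma_a$ agree with $\gamma_a$ in the steps $k<t_a$ and rest at $\xi^*$ afterwards.

2) *A feasible point*: All resting steps take place at the same state–control pair. Let $M_a\in\mathbb R^m$ be the sum of the weight vectors $(w_j)_j$ in (5) over the resting steps of $\bar\gamma_a$. Apply Radon's theorem to the $m+3$ points $(M_a,a)\in\mathbb R^{m+1}$. It gives disjoint nonempty sets $I,O$ of labels, and numbers $\rho_a\ge0$ summing to one on each set, such that
$$\sum_{a\in I}\rho_a(M_a,a)=\sum_{a\in O}\rho_a(M_a,a). \tag{15}$$
Define
$$z=\sum_{a\in I}\rho_az_{\bar\gamma_a}+\sum_{a\in O}\rho_a\big(z_{\gamma_a}-z_{\bar\gamma_a}\big). \tag{16}$$
The coefficients sum to one, so $z\in A$.

In $\nu_j(z)$, the steps $k<t_a$ with $a\in O$ cancel by causality, and the resting steps cancel by (15). What remains, with nonnegative coefficients, are
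$$\text{the steps }k<t_a\text{ of }\gamma_a\ (a\in I),\qquad\text{the steps }k\ge t_a\text{ of }\gamma_a\ (a\in O). \tag{17}$$
The terminal masses at $\xi^*$ cancel as well. Hence $z\in Q$.

Let $\Lambda(\mathcal L)$ be the combination of trajectory costs with the coefficients in (16). For admissible costs, $\Lambda(\mathcal L)=c_{\mathcal L}(z)\ge J_{\mathfrak F}(\mathcal L)$. The resting costs cancel by the last coordinate of (15), so only the steps (17) contribute to $\Lambda$.

3) *Choice of the cost*: For an open set $E\subset\mathbb R$, let $\chi_E(t)=\min\{1,\operatorname{dist}(t,\mathbb R\setminus E)\}$. Define
$$\begin{aligned}\Pi(\xi,v)={}&\operatorname{dist}_\infty\big(v,[0,1]\times[-1,1]^{n-1}\big)\\&+\chi_{\mathbb R\setminus[2\ell,4\ell]}(p)\,|1-v_1-v_2|+\chi_{(\ell,5\ell)}(p)\,|1-v_1|\\&+\chi_{(\ell,2\ell)}(p)\frac{\operatorname{dist}(q,I)}\ell+\chi_{(4\ell,5\ell)}(p)\frac{\operatorname{dist}(q,O)}\ell,\\ g(\xi)={}&\chi_{(N-1,\infty)}(p+q)-\chi_{(5\ell,\infty)}(p)\,\chi_{(7\ell-1,N)}(p+q),\end{aligned}$$
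where $v_1,v_2$ are the first two components of $v$. The cost $\tilde{\mathcal L}=144\,\Pi+g$ is continuous and convex in $u$. Since $|\xi|=O(N)$ on $S$, it is bounded on $S\times U$ independently of $N$ and $m$.

On the steps (17), we have $\Pi=0$. On these steps $g=0$ for $k<7\ell$, because $p+q\le k$. For $7\ell\le k<N$, we have $p\ge6\ell$ and $p+q=k$, so $g=-1$. With $H=N-7\ell$, this gives $\Lambda(\tilde{\mathcal L})=-\tau H$.

True trajectories pay for the mismatch between $I$ and $O$, as stated in the following lemma. It is proved in Appendix C.

**Lemma 3.** *We have $J^*(\tilde{\mathcal L})\ge\tau(-H+\Delta-3)$.*

4) *Conclusion*: Since $\ell\ge N/9$, $m+3\le4m$ and $N/m\ge1000$,
$$\tau(\Delta-3)\ge\tau\Big(\frac N{36m}-4\Big)\ge\frac T{50m}.$$
Apply Lemma 1 with $\eta=1/(400m)$ to obtain an admissible $\mathcal L'$. The absolute values of the coefficients in (16) sum to $3$, so
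$$J^*(\mathcal L')-\Lambda(\mathcal L')\ge\frac T{50m}-4T\eta=\frac T{100m}.$$
Let $B$ be a bound on $|\mathcal L'|$ that is independent of $N$ and $m$. The cost $\mathcal L=(\mathcal L'+B)/(2B)$ proves the theorem with $c=T/(200B)$. □

*Remark 1.* The vector measure $(\nu_j(z))_j$ obtained from (16) is a nonnegative combination of the terms in (5). The proof therefore also applies if the vector measure is required to take values in any convex cone of $\mathbb R^m$ containing the weight vectors, in place of the nonnegative orthant. This includes relaxations that keep $m$ moments in time and impose semidefinite conditions on them.

## V. Computational Aspects

Combining (3) with Theorems 2 and 3 gives the number of measures needed for a prescribed accuracy.

**Corollary 1.** *Let Assumption 1 hold, let the endpoint be free, and let $0<\varepsilon\le1$. Consider causal formulations whose gap is at most $\varepsilon$ for all admissible costs with values in $[0,1]$. Their least number of measures is $\Theta(\min\{N,1/\varepsilon\})$, with constants independent of $N$ and $\varepsilon$.*

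A moment relaxation of a formulation $\mathfrak F$ has value at most $J_{\mathfrak F}(\mathcal L)$. The gaps in Theorems 1 and 3 therefore persist at every order of the moment-SOS hierarchy.

Program (13) involves only the operators $\pi_{x\#}$ and $G_\#$ that already occur in (3), so it can be truncated to moments in the same way. It has $2d+1$ occupation measures and one terminal measure, however small $\tau$ is. Theorem 2 bounds the aggregation error. The truncation error is a separate quantity that we do not estimate.

## VI. Example

The aggregated program already fails for a fixed linear cost. Take
$$S=U=[-1,1],\qquad f(x,u)=u,\qquad x_0=0,\qquad T=1,\qquad\mathcal L(x,u)=-x.$$
Every trajectory satisfies $x_k\le k\tau$, with equality for $u\equiv1$. Hence $J^*(\mathcal L)=-(1-\tau)/2$.

The measures $\nu=N\delta_{(1,0)}$ and $\mu_N=\delta_0$ satisfy (4) and have cost $-1$. The gap thus exceeds $1/2$ for every $N$. No policy generates $\nu$, since the state $1$ cannot be reached before step $N$. Consequently, [1, Theorem 4] does not hold as stated. Its proof splits $\nu$ into $N$ probability measures, but these need not satisfy the recursion (3). For the same problem, program (13) has gap at most $18/(d+2)$.

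Consider next the system of [1, Section VI], where $S$ is the unit disc, $f=(1+u_x,u_y)$ and $x_0=(0.7,0.5)$. Assumption 1 holds whenever $(-1,0)$ is an interior point of $U$. With a free endpoint and $N=100$, every exact formulation then has at least $98$ measures.

## VII. Conclusion

Under Assumption 1, the stepwise program is optimal to within two measures among the exact formulations of Definition 1. Approximate aggregation is possible: for $m\le N/1000$, a free endpoint and costs in $[0,1]$, the best worst-case gap of a causal formulation is of order $1/m$. The reference trajectories in the lower bounds never activate the projection, so the obstruction comes from the fixed horizon and does not depend on the shape of the constraint set. We do not know whether noncausal formulations can improve on the order $1/m$ when $m$ is much smaller than $N$.

## Appendix A: Proof of Lemma 1

*Proof.* Extend the cost to all $x\in\mathbb R^n$ as $\tilde{\mathcal L}(P_S(x),u)$, and convolve it with a smooth nonnegative kernel of small support. This preserves convexity in $u$. After adding a small positive multiple of $|u|^2$, we obtain a smooth function within $\eta/4$ of $\tilde{\mathcal L}$ on $S\times U$, whose Hessian in $u$ is uniformly positive definite.

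Polynomials are dense in $\mathcal C^2$ on a box containing $S\times U$. Hence some polynomial is within $\eta/2$ of $\tilde{\mathcal L}$ on $S\times U$ and is convex in $u$ there. Adding $\eta/2$ gives $\mathcal L$. □

## Appendix B: Proof of Lemma 2

*Proof.* Since $V$ lies on a circle, each $y'\in V$ has an affine function $t_{y'}$ that vanishes at $y'$ and is positive on $V\setminus\{y'\}$. For $y\in V$, put $\underline c(y)=\min_{y'}c(y,y')$ and
$$\phi_y(x')=\max\Big\{\underline c(y),\ \max_{y'\in V}\big(c(y,y')-M_0\,t_{y'}(x')\big)\Big\}.$$
This function is convex. For $M_0$ large, it satisfies $\phi_y(y')=c(y,y')$ for all $y'\in V$. The function $\ell_y(u)=\phi_y(y+\tau f(y,u))$ is convex because $f$ is affine in $u$.

Choose $M$ such that $M\ge\max_{y\in V,\,u\in U}\ell_y(u)$ and $M+(N-1)\min c\ge c^*$. For $\kappa>0$ smaller than half the least distance between points of $V$, define
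$$\mathcal L_\kappa(x,u)=M+\sum_{y\in V}\Big(1-\frac{|x-y|}\kappa\Big)_+\big(\ell_y(u)-M\big).$$
This cost is continuous, convex in $u$, and at least $\min c$. It satisfies $\mathcal L_\kappa(y,u(y,y'))=c(y,y')$. As $\kappa\downarrow0$, it increases on $S\times U$ to the function $\mathcal L_0$ that equals $\ell_x(u)$ for $x\in V$ and $M$ otherwise.

We claim that $C_{\mathcal L_0}\ge\tau c^*$ on $\Gamma$. If $x_k\notin V$ for some $k<N$, this follows from the choice of $M$. Otherwise, every step that ends in $V$ ends in the interior of $S$, so its projection is inactive and its cost is $c(x_k,x_{k+1})$. Only the last step can leave $V$, and only when the endpoint is free. That step costs at least $\underline c(x_{N-1})$, which is the cost of some step into $V$. This proves the claim.

The compact sets $\{\gamma\in\Gamma:C_{\mathcal L_\kappa}(\gamma)\le\tau(c^*-\delta)\}$ decrease as $\kappa\downarrow0$ and have empty intersection. One of them is therefore empty. Apply Lemma 1 to the corresponding $\mathcal L_\kappa$ with $\eta=\delta$. □

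## Appendix C: Proof of Lemma 3

*Proof.* Fix a trajectory and put $\delta=\sum_{k<N}\Pi(\xi_k,v_k)$. We must show that
$$144\,\delta+\sum_{k<N}g(\xi_k)\ge-H+\Delta-3. \tag{18}$$
The right side is negative because $\Delta\le\ell\le H$. If $\delta>\ell/16$, the left side is at least $9\ell-N\ge0$. If $p_k\le5\ell$ for all $k<N$, the left side is again nonnegative. We may thus assume that $\delta\le\ell/16$ and that $p_k>5\ell$ for some $k<N$. Recall that $\ell\ge125$.

The first term of $\Pi$ gives, by induction, $|\xi_k+v_k|_\infty\le N+\delta\le2N$. Hence the projection is never active. The same term gives
$$-\delta\le p_{k'}-p_k\le k'-k+\delta\qquad(k\le k'). \tag{19}$$

Since $p$ crosses the interval $[5\ell/4,7\ell/4]$, inequality (19) shows that it lies there at no fewer than $\ell/2-\delta-1\ge\ell/4$ times. By the fourth term of $\Pi$, one such time $k_1$ satisfies $|q_{k_1}-a|\le4\delta$ for some $a\in I$. In the same way, there is a time $k_2$ with $p_{k_2}\in[17\ell/4,19\ell/4]$ and $|q_{k_2}-b|\le4\delta$ for some $b\in O$.

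By (19), we have $k_1<k_2$ and
$$p_k\le2\ell-1\ \ (k<k_1),\qquad\ell+1\le p_k\le5\ell-1\ \ (k_1\le k\le k_2),\qquad p_k\ge4\ell+1\ \ (k\ge k_2).$$
The second term of $\Pi$ thus controls the increments of $p+q$ before $k_1$ and from $k_2$ on. The third term controls the increments of $p$ in between. Summing these increments gives
$$|p_k+q_k-k-(q_{k_2}-q_{k_1})|\le\delta\qquad(k\ge k_2).$$
Put $D=b-a$. Since $I$ and $O$ are disjoint, we obtain
$$|p_k+q_k-k-D|\le9\delta\quad(k\ge k_2),\qquad\Delta\le|D|\le\ell. \tag{20}$$

The negative term of $g$ has modulus at most $1$ and vanishes for $k\le k_2$. By (20), it can be nonzero only at times $k\le N-1$ with
$$7\ell-1-D-9\delta<k<N-D+9\delta. \tag{21}$$
If $D<0$, there are at most $H-\Delta+9\delta+1$ such times, and (18) follows.

If $D>0$, at most $H+18\delta+2$ times satisfy (21). Moreover, $p_{k_2}+q_{k_2}\le19\ell/4+\ell+4\delta\le6\ell$, so (20) gives $k_2\le7\ell-D\le N-D$. Every time $k$ with $N-D+9\delta\le k\le N-1$ therefore has $p_k+q_k\ge N$, and the positive term of $g$ equals $1$ there. There are at least $D-9\delta-1$ such times. Hence
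$$\sum_{k<N}g(\xi_k)\ge-H+\Delta-27\delta-3,$$
which proves (18). □
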